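\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,enumerate,natbib,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\eps}{\varepsilon}

\title{\bf Short Proofs and a Tight Bound for Ensemble Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Choosing a small ensemble of AI systems can be modeled as electing a committee,
with tasks as voters. For tasks that rank the systems, Neoh, Teh, Chooi,
Goldberg, and Tambe proved that optimizing over $\theta$-winning committees has
a PTAS, and has no EPTAS under Gap-ETH. Their proof imports a structural theorem
on undominated committees and a deep inapproximability theorem for maximum
coverage. We give a short proof that imports neither. The lower bound is a direct
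reduction from exact 3-SAT with eight rankings per committee seat. It needs only
ETH, and it shows that the exponent in the running time $m^{O(1/\gamma)}$ has the
optimal order. For the upper bound, we present an argument of Jiang, Munagala,
and Wang as a single induction. We also reprove the guarantee of Neoh et al.\ for
binary feedback, and show that it can be met by ordinary greedy selection with a
constant-accuracy stopping test.
\end{abstract}

\section{Introduction}

An organization that can deploy only $k$ of $m$ available AI systems needs those
systems to complement one another. \citet{neoh2026} study this choice as a
multiwinner election in which each task is served by the best member of the
selected committee. When a task ranks the systems, they score a committee $S$ by
$\theta(S)$, its win rate against its strongest outside rival. When a task only
marks each system as right or wrong, they score $S$ by the fraction of tasks it
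solves.

Their paper has a headline theorem for each kind of feedback. Our main subject is
the one for rankings, their Theorem~5.3 (formally, Theorem~C.1). It says that,
given $n$ rankings, $\theta$ can be maximized to within a factor $1-\gamma$ in
time $m^{O(1/\gamma)}\poly(m,n)$, and that Gap-ETH rules out time
$f(1/\gamma)\poly(m,n)$. Each half of their proof rests on a substantial outside
result. The upper bound uses a theorem of \citet{charikar2025}. The lower bound
starts from the hardness of approximating maximum coverage
\citep{manurangsi2020}, which is proved through agreement testing. This suggests
three research questions (RQ):
\begin{itemize}
\item[\textbf{RQ1.}] Does the theorem have a short proof from first principles?
\item[\textbf{RQ2.}] Is a gap hypothesis needed, and must the exponent be linear
in $1/\gamma$?
\item[\textbf{RQ3.}] Can the binary guarantee also be reached with less
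machinery?
\end{itemize}

\noindent
\textbf{Our approach and contributions.}
On $n$ rankings, $\theta$ is a multiple of $1/n$, so an approximation scheme run
with $\gamma=1/n$ is exact. It therefore suffices to show that \emph{exact}
optimization is hard with \emph{few} rankings. The reduction of Neoh et al.\
stores the constraints of the input in the rankings. One violated constraint then
barely moves $\theta$, which is why they need a gap in the input. We store the
constraints in the rivals. Since $\theta$ is a minimum over rivals, a single
violation is enough, and $O(k)$ rankings suffice.

In Section~\ref{sec:pairwise}, we use this idea to prove the theorem in a
stronger form. The only outside result needed for the original statement is the
minimax theorem. The reduction is our main contribution. The argument for the
upper bound is known, and we give it in full so that no work is left in a
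citation.

In Section~\ref{sec:binary}, we treat the binary theorem, their Theorem~4.5. Its
algorithm uses the unknown miss rate of the current committee, and Neoh et al.\
remove this assumption by a separate certification argument. We observe that the
approximation guarantee already holds once the miss rate is at most $1/e$. This
makes both the conditioning and the certification unnecessary.

\section{Related Work}

\textbf{Small undominated committees.}
\citet{elkind2015} introduced $\theta$-winning sets. \citet{cheng2020} obtained
stable lotteries over committees from the minimax theorem, and \citet{jiang2020}
rounded such lotteries recursively, which gives $\theta\ge 1-16/k$. The constant
was reduced by \citet{charikar2025} and \citet{song2026}. The exposition of
\citet{charikar2026} writes the recursion as a recurrence. The size of the
constant is irrelevant to a bound of the form $m^{O(1/\gamma)}$, so we return to
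the argument of Cheng et al.\ and Jiang et al. We claim no new idea in
Lemma~\ref{lem:small}.

\medskip\noindent
\textbf{Hardness with few voters.}
\citet{aziz2017} proved that deciding the existence of a locally stable
committee, a threshold version of our problem, is NP-hard. Reductions from
multicolored graph problems to elections with few voters are well established
\citep{chen2017}, and encoding a choice by an order and its reverse is a familiar
device. The closest construction we know is that of \citet{boehmer2023} for
sequential scoring rules, which has two rankings per color class and a candidate
per edge. Splitting variables into $k$ groups is the standard way to derive
$m^{\Omega(k)}$ bounds from ETH \citep[Chapter~14]{cygan2015}. We adapt these
devices to $\theta$, where each rival is also eligible for the committee. To our
knowledge, the only earlier proof excluding an EPTAS for $\theta$ is that of
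\citet{neoh2026}.

\medskip\noindent
\textbf{Greedy selection from samples.}
The $(1-1/e)$ analysis is due to \citet{nemhauser1978}, and successive
elimination to \citet{evendar2006}. \citet{singla2016} combine greedy selection
with best-arm identification, and \citet{neoh2026} condition each step on
failure. Section~\ref{sec:binary} follows these analyses. What we add there is
the stopping test.

\section{Preliminaries}

Let $C$ be a set of $m$ \emph{candidates}, and write $[z]=\{1,\dots,z\}$. A
\emph{committee} is a subset of $C$. To \emph{pad} a committee is to add
arbitrary candidates until it has size $k$.

\medskip\noindent
\textbf{Pairwise feedback.}
A \emph{profile} is a list of $n$ strict rankings of $C$. A candidate $x$
\emph{beats} $S$ in a ranking if $x$ is strictly above every member of $S$. In
particular, no member of $S$ beats $S$. The \emph{loss} of $S$ is
\[
\ell(S):=\max_{x\in C}\,\bigl|\{t\in[n]: x\text{ beats }S\text{ in ranking }t\}\bigr|.
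\]
Adding members never increases the loss. For nonempty $S\subsetneq C$, the win
rate against the strongest outside rival is $\theta(S)=1-\ell(S)/n$. For
$1\le k<m$, let $\theta_k^*:=\max_{|S|=k}\theta(S)$. A
\emph{$(1-\gamma)$-approximation} is a size-$k$ committee $S$ with
$\theta(S)\ge(1-\gamma)\theta_k^*$. An \emph{EPTAS} computes one from the
profile, $k$, and $\gamma$ in time $f(1/\gamma)\poly(m,n)$, for a computable $f$.

\medskip\noindent
\textbf{Binary feedback.}
Tasks $d$ are sampled independently from a distribution $D$. A query reveals the
bit $u(d,c)$, which is $1$ if $c$ solves $d$. Let $U(d,S)=1$ if some member of
$S$ solves $d$. Otherwise $U(d,S)=0$, and $S$ \emph{misses} $d$. Write
$v(S):=\mathbb E[U(d,S)]$ and $\OPT_k:=\max_{|S|=k}v(S)$.

\medskip\noindent
\textbf{Hypotheses and tools.}
ETH \citep{impagliazzo2001} states that, for some $\beta>0$, satisfiability of
3-CNF formulas on $N$ variables cannot be decided in time $O(2^{\beta N})$.
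Gap-ETH asserts this even under the promise that, in unsatisfiable inputs, every
assignment violates some fixed positive fraction of the clauses. Thus Gap-ETH
implies ETH.

We use two textbook facts. The minimax theorem says that, for a finite real
matrix $W$,
$\min_\mu\max_x\mathbb E_{S\sim\mu}W(S,x)=\max_\lambda\min_S\mathbb E_{x\sim\lambda}W(S,x)$,
where $\mu$ and $\lambda$ are distributions over rows and columns. Hoeffding's
inequality says that an average of $t$ i.i.d.\ bits differs from its mean by more
than $w$ with probability at most $2e^{-2tw^2}$.

\section{Pairwise Feedback}\label{sec:pairwise}

Parts (i) and (ii) of the following theorem contain Theorem~5.3 of
\citet{neoh2026}. The proofs for this section are in
Appendix~\ref{app:pairwise}.

\begin{theorem}\label{thm:main}
Consider the problem of maximizing $\theta$, given a profile and a size
$1\le k<m$.
\begin{enumerate}[(i)]
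\item For every $\gamma\in(0,1)$, a $(1-\gamma)$-approximation can be computed in
time $m^{O(1/\gamma)}\poly(m,n)$.
\item Under ETH, there is no function $f$ for which this can be done in time
$f(1/\gamma)\,m^{o(1/\gamma)}\poly(m,n)$. In particular, there is no EPTAS under
Gap-ETH.
\item There is no EPTAS unless $\mathrm{FPT}=\mathrm{W}[1]$.
\end{enumerate}
\end{theorem}

\subsection{Upper bound: Small committees suffice}

Exhaustive search handles $k=O(1/\gamma)$. For larger $k$, the next lemma shows
that $O(1/\gamma)$ of the seats already give $\theta\ge1-\gamma$.

\begin{lemma}[after \citealp{jiang2020}]\label{lem:small}
For every $K\in\{1,2,4,8,\dots\}$, every profile of $n\ge0$ rankings has a
committee $S$ with $|S|\le K$ and $\ell(S)\le16n/K$.
\end{lemma}

The proof spends half of the seats on three quarters of the rankings and recurses
on the rest.

\subsection{Lower bound: Constraints as rivals}

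Fix $r\ge2$. We will take $r=3$ for part (ii) and $r=2$ for part (iii). Let
$V_1,\dots,V_k$ be disjoint nonempty sets of \emph{vertices}, called
\emph{parts}. Let $E$ be a set of \emph{edges}, each consisting of $r$ vertices
from $r$ different parts. An \emph{independent transversal} is a set that
consists of one vertex from each part and does not contain all vertices of any
edge.

\medskip\noindent
\textbf{The profile.}
The candidates are the vertices and the edges. Fix an order on each part. For
each part $V_i$ and each of the two directions of its order, create
\begin{itemize}
\item $r$ \emph{plain} rankings, which begin with $V_i$ listed in that direction;
\item one \emph{marked} ranking, which begins with the same list, except that
each vertex is immediately preceded by the edges containing it.
\end{itemize}
We call this beginning the \emph{prefix} of the ranking. All other candidates
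follow it in any order. There are $n=2(r+1)k$ rankings in total. For example, if
$V_i=\{a,b,c\}$ and the only edge meeting $V_i$ is $e\ni b$, the rankings of part
$i$ are
\[
\begin{array}{lll}
\text{plain ($r$ copies each):} & a\succ b\succ c\succ\cdots & c\succ b\succ a\succ\cdots\\[2pt]
\text{marked:} & a\succ e\succ b\succ c\succ\cdots\quad & c\succ e\succ b\succ a\succ\cdots
\end{array}
\]
The plain rankings force a good committee to take one vertex from each part. The
marked rankings tell an edge whether its own vertex was taken: here $e$ is above
$b$ twice, but above $a$ and $c$ only once each.

\begin{lemma}\label{lem:gadget}
A committee $S$ of size $k$ has $\ell(S)<2r$ if and only if it is an independent
transversal.
\end{lemma}

To encode a 3-CNF formula, we let the vertices be partial assignments and the
edges be the triples of partial assignments that falsify a clause.

\section{Binary Feedback}\label{sec:binary}

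We now turn to greedy selection from sampled tasks. The proofs for this section
are in Appendix~\ref{app:binary}.

\medskip\noindent
\textbf{Elimination.}
We use the elimination rule of \citet{neoh2026}, applied to arbitrary i.i.d.\
random vectors in $\{0,1\}^A$, where $\varnothing\ne A\subseteq C$. The
\emph{gap} $g_c$ is the largest coordinate mean minus the mean of coordinate $c$.
Initially all candidates in $A$ are active. In round $t=1,2,\dots$, the routine
$\textsc{Elim}(\eta,\delta)$ observes the active coordinates of a fresh vector.
The \emph{leader} is an active candidate with the highest empirical mean. Every
candidate whose empirical mean trails the leader's by more than $2w_t+\eta$ is
deactivated, where $w_t:=\sqrt{\ln(4|A|t^2/\delta)/(2t)}$. If $w_t\le\eta/4$, or
if only the leader remains, the leader is returned.

\begin{lemma}\label{lem:elim}
Let $\eta\in(0,1]$ and $\delta\in(0,1)$. With probability at least $1-\delta$,
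the returned candidate has gap at most $\eta$, and each $c\in A$ is observed
$O(\ln(e|A|/(\delta\eta))/\max\{g_c,\eta\}^2)$ times.
\end{lemma}

\noindent
\textbf{Two greedy rules.}
Start with $S_0=\varnothing$, and let $\rho_i:=1-v(S_i)$ be the miss rate. Each
step $i=0,\dots,k-1$ either stops and pads $S_i$, or runs \textsc{Elim} with
$A=C\setminus S_i$ and adds the result to $S_i$.
\begin{itemize}
\item \emph{Conditioned rule} \citep{neoh2026}. Stop if $\rho_i\le\eps/k$.
Otherwise run $\textsc{Elim}(\eps/(k\rho_i),\delta/k)$ on the bits $u(d,c)$, with
$d$ conditioned on being missed by $S_i$.
\item \emph{Unconditioned rule.} Sample $\lceil50\ln(4k/\delta)\rceil$ tasks, and
stop if $S_i$ misses at most a quarter of them. Otherwise run
$\textsc{Elim}(\eps/k,\delta/(2k))$ on the bits $U(d,S_i\cup\{c\})$, with
$d\sim D$.
\end{itemize}
The second rule needs no knowledge of $\rho_i$. Let $\tau$ be the number of calls
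to \textsc{Elim}, and let $Q_{\rm cand}$ count the queries to candidates outside
the current committee. Put $L:=\ln(emk^2/(\delta\eps))$ and
$\Delta_i(c):=\max_{a\notin S_i}v(S_i\cup\{a\})-v(S_i\cup\{c\})$.

\begin{theorem}\label{thm:binary}
Let $k\in[m]$ and $\eps,\delta\in(0,1)$. Under either rule, with probability at
least $1-\delta$, the output $\widehat S$ satisfies
$v(\widehat S)\ge(1-1/e)\OPT_k-\eps$, and
\[
Q_{\rm cand}=O\Biggl(\sum_{i=0}^{\tau-1}\sum_{c\notin S_i}
\frac{\rho_i^2L}{\max\{\Delta_i(c),\eps/k\}^2}\Biggr).
\]
\end{theorem}

For the conditioned rule, this is Theorem~4.5 of Neoh et al., and our proof is a
condensed form of theirs. The unconditioned rule meets the guarantee of their
implementable algorithm (their Appendix~B.3) for a different reason: with high
probability it calls \textsc{Elim} only when $\rho_i\ge0.15$, so the factor
$\rho_i^2$ is a constant. Such a call tests $S_i$ on
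$O(k^2L/\eps^2)=O(\rho_ik^2L/\eps^2)$ tasks, which matches their count as well.
This compares guarantees only. The unconditioned rule may stop earlier, and so
may return a worse committee on a given instance.

\section{Conclusion}

The hardness of approximating $\theta$ comes from exact optimization with few
rankings. Once constraints are represented by rivals, it follows from a direct
count, without any gap theorem. The same count shows that, under ETH, exhaustive
search over small committees is optimal up to a constant factor in the exponent.
We have not tried to optimize that factor, and determining it is a natural next
question.

\appendix
\section*{Appendix}

\section{Supplementary Details for Section~\ref{sec:pairwise}}
\label{app:pairwise}

\subsection{Proofs for the upper bound}

\paragraph{Proof of Lemma~\ref{lem:small}}
The case $K=1$ is trivial, since $\ell(S)\le n$. We assume the claim for $K$ and
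prove it for $2K$.

Let $\lambda$ be any distribution on $C$, and draw $x,c_1,\dots,c_K$
independently from it. In a given ranking, at most one of these $K+1$ draws is
strictly above all the others. By symmetry, $x$ beats $\{c_1,\dots,c_K\}$ in at
most $n/K$ rankings in expectation. The minimax theorem therefore gives a
distribution $\mu$ on committees of size at most $K$ such that
\[
\sum_{t=1}^n p_t(x)\le\frac nK\quad\text{for all }x\in C,
\qquad\text{where }p_t(x):=\Pr_{S\sim\mu}[x\text{ beats }S\text{ in ranking }t].
\]

Call $x$ \emph{strong} in ranking $t$ if $p_t(x)>1/4$, and \emph{weak} otherwise.
Each candidate is strong in at most $4n/K$ rankings. Call a ranking \emph{bad}
for $S$ if one of its weak candidates beats $S$ in it. In that case its highest
weak candidate beats $S$ too, and this has probability at most $1/4$ for
$S\sim\mu$. Hence some $S$ with $|S|\le K$ has at most $n/4$ bad rankings.

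Apply the induction hypothesis to these bad rankings, obtaining $S'$ with
$|S'|\le K$. Any candidate beats $S'$ in at most $16(n/4)/K=4n/K$ bad rankings.
In the other rankings it can beat $S$ only where it is strong, so at most $4n/K$
times. Thus $\ell(S\cup S')\le8n/K=16n/(2K)$. \qed

\paragraph{Proof of Theorem~\ref{thm:main}(i)}
Let $K$ be the power of two with $16/\gamma\le K<32/\gamma$. Find a committee of
minimum loss among those of size $\min\{k,K\}$, and pad it. This takes time
$m^{K}\poly(m,n)$. If $k\le K$, the result is optimal. Otherwise
Lemma~\ref{lem:small} shows that its loss is at most $\gamma n$, so its value is
at least $1-\gamma\ge(1-\gamma)\theta_k^*$. \qed

\subsection{Proofs for the lower bound}

\paragraph{Proof of Lemma~\ref{lem:gadget}}
If $S$ is disjoint from some $V_i$, then any vertex of $V_i$ beats $S$ in the
$2r$ plain rankings of part $i$, and both conditions fail. Since $|S|=k$, we may
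therefore assume that $S=\{s_1,\dots,s_k\}$ with $s_i\in V_i$. In a ranking of
part $i$, the only member of $S$ in the prefix is $s_i$. So the candidates that
beat $S$ there are those that precede $s_i$ in the prefix.

A vertex can thus beat $S$ only in the rankings of its own part, and only in one
direction. That is at most $r+1<2r$ rankings.

An edge $e$ can beat $S$ only in the marked rankings of the $r$ parts that it
meets. For such a part $V_i$, it does so in both directions if $s_i\in e$, and in
exactly one direction otherwise. That is exactly $r+|e\cap S|$ rankings, which is
less than $2r$ if and only if $e\not\subseteq S$. \qed

\paragraph{Proof of Theorem~\ref{thm:main}(ii) and (iii)}
Take $\gamma=1/n$ in the profile of Lemma~\ref{lem:gadget}. If an independent
transversal exists, then every $(1-\gamma)$-approximation $S$ satisfies
\[
\theta(S)\ge\Bigl(1-\frac1n\Bigr)\Bigl(1-\frac{2r-1}{n}\Bigr)>1-\frac{2r}{n},
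\]
so $S$ is itself an independent transversal. Hence one call to an approximation
scheme, with $1/\gamma=2(r+1)k$, decides whether an independent transversal
exists.

For (ii), fix a constant $k\ge3$ and consider a 3-CNF formula on $N\ge k$
variables. Split the variables into $k$ nonempty groups of size at most
$\lceil N/k\rceil$, and let $V_i$ be the set of assignments to group $i$. Three
assignments to different groups form an edge if together they make all literals
of some clause false. Each clause involves at most three groups, so the
independent transversals are exactly the satisfying assignments. The profile has
$n=8k$ rankings and $k<m\le M:=k^3\,2^{3\lceil N/k\rceil}$ candidates, and it can
be built in time $\poly(M,N)$.

Suppose that a scheme runs in time $f(1/\gamma)\,m^{g(1/\gamma)}\poly(m,n)$, where
$0\le g(z)=o(z)$. It then decides satisfiability in time
\[
O\bigl(2^{\,3(g(8k)+a)N/k}\bigr)\cdot\poly(N),
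\]
where $a$ is independent of $k$ and the hidden constant may depend on $k$. The
coefficient $3(g(8k)+a)/k$ tends to $0$ as $k$ grows. A sufficiently large
constant $k$ therefore contradicts ETH.

For (iii), take $r=2$. Deciding whether an independent transversal exists is then
\textsc{Multicolored Independent Set}, which is W[1]-hard with parameter $k$
\citep[Chapter~13]{cygan2015}. Instances with $m=k$ are trivial, and an EPTAS
would decide all others in time $f(6k)\poly(m)$. \qed

\section{Supplementary Details for Section~\ref{sec:binary}}
\label{app:binary}

\paragraph{Proof of Lemma~\ref{lem:elim}}
By Hoeffding's inequality and a union bound, the following holds with probability
at least $1-\sum_{t\ge1}\delta/(2t^2)\ge1-\delta$: for all $c$ and $t$, the
average of coordinate $c$ over the first $t$ vectors is within $w_t$ of its mean.
Assume this event. A candidate of gap $0$ never trails by more than $2w_t$, so it
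stays active. Hence the leader of round $t$ has gap at most $2w_t$, and every
survivor of that round has gap at most $4w_t+\eta$. In either stopping case, the
output has gap at most $\eta/2$.

Suppose that $c$ is observed in round $t+1\ge2$, and put $h:=\max\{g_c,\eta\}$.
The routine did not stop in round $t$, so $\eta<4w_t$, and hence $h\le8w_t$.
Squaring, and then using $\ln y\le y$ with $y=th^2/128$, gives
\[
th^2\le32\ln\frac{4|A|}{\delta}+64\ln t
\le32\ln\frac{4|A|}{\delta}+\frac{th^2}{2}+64\ln\frac{128}{h^2}.
\]
Since $\eta\le h\le1$, it follows that
$t+1=O(\ln(e|A|/(\delta\eta))/h^2)$. \qed

\paragraph{Proof of Theorem~\ref{thm:binary}}
Each test and each call uses fresh samples. Given the past, a stopping test of
the unconditioned rule estimates $\rho_i$ to within $0.1$, except with
probability $\delta/(2k)$. So, under either rule, with probability at least
$1-\delta$ all tests are this accurate and all calls satisfy
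Lemma~\ref{lem:elim}. Assume this event.

Under the conditioned rule, the mean of coordinate $c$ is
$(v(S_i\cup\{c\})-v(S_i))/\rho_i$. Thus $g_c=\Delta_i(c)/\rho_i$ and
$\eta=(\eps/k)/\rho_i$. Under the unconditioned rule, $g_c=\Delta_i(c)$ and
$\eta=\eps/k$, and a call is made only if $\rho_i\ge0.15$. In both cases an
observation costs at most one candidate query. Lemma~\ref{lem:elim} therefore
gives the bound on $Q_{\rm cand}$. It also shows that the candidate $c$ added at
step $i$ has $\Delta_i(c)\le\eps/k$.

If the algorithm stops early, then $\rho_i\le\eps$ or $\rho_i\le0.35<1/e$, and
the value bound follows from $\OPT_k\le1$. Otherwise let $G_i:=\OPT_k-v(S_i)$.
The tasks that an optimal committee solves and $S_i$ misses have probability at
least $G_i$, so some candidate has marginal gain at least $G_i/k$. Hence
$G_{i+1}-\eps\le(1-1/k)(G_i-\eps)$, and
$G_k\le(1-1/k)^k\OPT_k+\eps\le\OPT_k/e+\eps$. \qed

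\end{document}
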